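# Unconditional Hessian Privacy Needs Hessian-Sized Communication in the Decentralized Newton Step

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Newton-type methods for federated and decentralized learning exchange model-sized vectors instead of Hessians, in order to save bandwidth and to conceal curvature. We show that, against a computationally unbounded curious device, no protocol achieves both aims on all well-conditioned inputs. Suppose that a device uploads at most $\beta d^2$ bits and obtains the $d$-dimensional Newton direction to accuracy $\varepsilon$. On some input distribution, it then learns at least $e^{-K\beta}d\min\{d,\ln(1/\varepsilon)\}$ nats about the other Hessians, beyond what its own data and the exact direction imply. Here $K$ is an absolute constant, $\beta$ exceeds a constant depending on the number of devices and the condition number, and $d,1/\varepsilon\ge e^{K\beta}$. The bound allows any number of rounds, unlimited downloads, private links, correlated randomness, and a trusted server. For a fixed network and condition number, it follows that under a budget of $d^2$ bits no protocol leaks less, up to a constant factor, than quantized gradient descent sent in the clear. We also give an algorithm with a trusted server whose leakage decays exponentially in $\beta$. At inverse-polynomial accuracy, the two results show that statistical privacy costs $\Theta(d^2\log d)$ bits per device, while $O(d\log d)$ bits suffice without privacy.

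**INDEX TERMS** Distributed optimization, federated learning, second-order methods, communication complexity, information-theoretic privacy.

## I. INTRODUCTION

When $N$ devices minimize the average of their losses by Newton's method, each iteration requires the direction
$$x^\star=\Big(\sum_{i=1}^N H_i\Big)^{-1}\sum_{i=1}^N g_i ,$$
where only device $i$ knows the Hessian $H_i$ and the gradient $g_i$. Transmitting $H_i$ takes order $d^2$ numbers and exposes the local data. The DIN algorithm of Ghalkha, Ben Issaid, Elgabli, and Bennis [1], like its server-based predecessor FedNew [2], addresses both problems at once. The devices learn $x^\star$ iteratively from vectors of length $d$, and no Hessian is ever transmitted.

A matrix that is never transmitted may still be inferred. In DIN, an observer who knows the parameters and the initialization, and who hears device $i$ and its neighbors, can solve the update [1, Eq. (16)] for the vector $g_i^k-H_i^kd_i^k$. For a quadratic loss, this is the local gradient at the next iterate. One would expect noise, masks, or secure aggregation to repair this. The underlying question therefore concerns all protocols. *Can devices compute a Newton direction with model-sized communication, so that each learns nothing about the others' curvature beyond that direction?*

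Each requirement is easy to meet alone. A well-conditioned system can be solved with $O(d\log(1/\varepsilon))$ bits per device. If bandwidth is free, the Hessians can be handed to a trusted server or to a secure multiparty computation. This paper shows that the two requirements conflict, and determines by how much.

### A. RELATED WORKS

#### 1) PRIVACY IN DISTRIBUTED OPTIMIZATION

Secure aggregation [3] and zero-sum masking [4] hide individual contributions inside a sum. Gupta et al. [4] describe the ideal of revealing nothing but the minimizer, note that it is difficult to guarantee, and prove a relaxed property. Our lower bound concerns that ideal. What leaks in it is the *sum* of the other Hessians, so aggregation does not help.

Differentially private methods also protect against inference from the output, and pay for this in accuracy [5], [6]. Here the exact output is conceded to the curious device. This is the notion of private approximation of Feigenbaum et al. [7].

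#### 2) COMMUNICATION LOWER BOUNDS

Without privacy, bounds of order $d^2$ are known for one-round protocols [8], and for linear systems and regression when the condition number is not bounded by a constant [9], [10]. For well-conditioned systems with interaction, no such bound holds [11]. The quadratic cost proved here is due to privacy alone.

The closest results are in cryptography. Unconditionally private retrieval from one server requires communicating the whole database [12]. Related input-size bounds for secure computation appear in [13], [14]. The retrieval argument uses the fact that the data holder must not learn the query. It does not apply directly here, because the curious device receives $x^\star$, and so knows the point at which its Hessian is needed. For instance, if the output is the pair $(b,Hb)$, then sending $b$ to the holder of $H$ is perfectly private and uses model-sized messages.

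The obstruction we find is different. The point $x^\star$ is not known in advance, and approaching it leaks information at every scale of accuracy. To our knowledge, no earlier bound of this kind is known for linear systems.

One step of our proof adapts the density-restoring partitions of Göös, Pitassi, and Watson [15] to Gaussian matrices. Conditioning a Gaussian matrix on matrix-vector products is standard in query lower bounds; see, e.g., [16].

### B. CONTRIBUTIONS AND OUTLINE

Our contributions are as follows.

- We prove that a device which uploads at most $\beta d^2$ bits and obtains an $\varepsilon$-accurate direction can learn $e^{-K\beta}d\min\{d,\ln(1/\varepsilon)\}$ additional nats about the other Hessians (Theorem 2). This holds for $\beta\ge\beta_0(N,\kappa)$ and $d,1/\varepsilon\ge e^{K\beta}$, for every bound $\kappa>1$ on the condition number.
- We give an algorithm with a trusted server whose leakage decays exponentially in the number of bits spent per Hessian entry (Theorem 1).
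- We combine these results into the trade-off of Table 1, which is stated precisely in Corollary 1.

**TABLE 1.** Least leakage for fixed $N$ and $\kappa$, large $d$, and $\varepsilon=d^{-c}$ with $c>0$ fixed. A trusted server is allowed.

| Upload per device (bits) | Least leakage to a device (nats) |
|---|---|
| from a large multiple of $d\log d$ up to $d^2$ | $\Theta(d\log d)$, attained with no privacy m```mechanism``` |
| $\beta d^2$, from a large constant $\beta$ up to a small multiple of $\log d$ | $e^{-\Theta(\beta)}\,d\log d$ |
| a large multiple of $d^2\log d$ | inverse polynomial in $d$ |

Section II gives the model. Section III presents the upper bounds, and Section IV the lower bound. Section V combines them, and Section VI concludes. The proofs are in Appendices A–H.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

Fix $N\ge2$ and $\kappa>1$. Norms are Euclidean for vectors and spectral for matrices. An input is *admissible* if every $H_i\in\mathbb R^{d\times d}$ is symmetric, $I\preceq H_i\preceq\kappa I$, and $\|g_i\|\le1$. With $\bar H$ and $\bar g$ denoting the averages, the task is the direction-learning problem of [1],
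$$\text{(P1)}\qquad x^\star=\arg\min_x\ \tfrac12x^T\bar Hx-\bar g^Tx . \tag{1}$$
Note that $\|x^\star\|\le1$. Problem (P1) is also the whole learning problem when the losses are quadratic.

A *protocol* consists of finitely many rounds of messages with arbitrary measurable local computation. It may use any topology, private links, a trusted server, and correlated randomness that is independent of the input. We use three terms.

- A protocol is *$\varepsilon$-accurate* if, on every admissible input, each device outputs a vector within $\varepsilon$ of $x^\star$ with probability at least $2/3$. We assume $\varepsilon\le1/2$.
- The *upload* of a device is the worst-case total number of bits that it sends. Everything it conveys is counted, including signaling by silence. What it receives is unrestricted and may be real-valued.
- The *view* $V_i$ of device $i$ consists of its randomness and all messages that it receives.

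A curious device follows the protocol and has unlimited computing power. The *leakage* to device $i$, in nats, is
$$\mathcal L_i=\sup\ I\big((H_j)_{j\ne i};\,V_i\ \big|\ H_i,g_i,x^\star\big), \tag{2}$$
where the supremum is over distributions of admissible inputs.

A *simulator* is a randomized map from $(H_i,g_i,x^\star)$ to views. The protocol is *$\zeta$-private* if every device has a simulator whose output is within total variation distance $\zeta$ of $V_i$ on every admissible input.

## III. PROPOSED ALGORITHM

Our baseline takes no precautions. It is gradient descent with differential quantization, as in [11].

**Proposition 1:** On every connected graph, there is an $\varepsilon$-accurate protocol without a server whose total communication is $O_{N,\kappa}(d\ln(1/\varepsilon))$ bits. Its leakage to every device obeys the same bound.

*Proof:* See Appendix A. ∎

To leak less, a server can blur its iterates with noise much larger than their error. It must then remove the effect of that noise from the replies, which requires approximate Hessians. Algorithm 1 does this, with Hessian accuracy $\Delta\in(0,1/8]$.

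**Algorithm 1** Newton refinement at blurred points

1. Each device sends the server an admissible $\hat H_i$ with $\|\hat H_i-H_i\|\le\Delta$, taken from a fixed net. Let $\hat H$ be their average.
2. Set $x_0=0$ and $M=\lceil\log_2(1/(\Delta\varepsilon))\rceil$.
3. For $k=0,\dots,M$:
   - The server draws $z_k\sim\mathcal N(x_k,\omega_k^2I)$, where $\omega_k=2^{-k}/(8\Delta\sqrt d)$. It broadcasts the projection $y_k$ of $z_k$ onto the unit ball.
   - Each device returns $H_iy_k-g_i$, quantized with error at most $2^{-k-2}$.
   - The server sets $x_{k+1}=y_k-\hat H^{-1}\bar m_k$, where $\bar m_k$ is the average reply.
4. Each device outputs $y_M$.

**Theorem 1:** With a trusted server, Algorithm 1 is $\varepsilon$-accurate. Each device uploads at most
$$\frac{d(d+1)}2\log_2\frac{3\kappa}{\Delta}+O\Big(d\log^2\frac{\kappa}{\Delta\varepsilon}\Big) \tag{3}$$
bits. With $\ell=32\Delta^2d(M+1)$, the leakage to each device is at most $\ell$, and the algorithm is $\sqrt{\ell/2}$-private.

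*Proof:* See Appendix A. ∎

## IV. LEAKAGE ANALYSIS

We now consider an arbitrary $\varepsilon$-accurate protocol in which device 1 uploads at most $C=\lfloor\beta d^2\rfloor$ bits. Let $K$ be a sufficiently large absolute constant, and assume
$$\beta\ge\beta_0:=\ln\frac{7N\kappa}{\sqrt\kappa-1},\qquad d\ge e^{K\beta},\qquad \varepsilon\le e^{-K\beta}. \tag{4}$$
Set $n=\lfloor d/2\rfloor$ and
$$\delta=e^{-K\beta/36},\quad s=\delta^2,\quad\theta=\delta^7,\quad\eta=\delta^9,\quad\rho=\delta^{12},$$
$$J=\min\Big\{\lfloor\rho n\rfloor,\ \Big\lfloor\frac{\ln(1/\varepsilon)}{2\ln(1/\eta)}\Big\rfloor-1\Big\}. \tag{5}$$
Since $\beta_0>1$, taking $K$ large makes $\delta$ smaller, and $n$ larger, than any required absolute constant. We use this without further comment. Conditions (4) give
$$\delta\le e^{-\beta_0},\quad\rho n\ge\sqrt n,\quad C+1\le n^3,\quad J\ge1,\quad\varepsilon\le\eta^{2J+2}. \tag{6}$$

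The idea is as follows. A device with limited upload can disclose its matrix only on a small subspace $S$, and $S$ must gradually approach the solution. Suppose we redraw the undisclosed part of the matrix from its conditional law. By symmetry, the new solution is as likely to be closer to $S$ as to be farther from it. If the other Hessian were concealed, however, the displacement would point in a fresh random direction. In high dimension it would then almost always lead away from $S$. This discrepancy gives a test at each of $J$ scales.

### A. THE HARD INPUT

Call a matrix *Gaussian* if it is $n\times n$ with independent $\mathcal N(0,1/n)$ entries. Let $X$ be Gaussian conditioned on $\|X\|\le3$. Independently, let $G$ be Gaussian conditioned on $\|G\|\le6$, and put $Y=sG$. Fix a unit vector $a\in\mathbb R^n$, and define
$$R_1=\delta\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad R_2=\delta\begin{bmatrix}0&G^T\\G&0\end{bmatrix},\qquad R_i=0\quad(i\ge3).$$
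The input is
$$H_i=\sqrt\kappa\,\big[N(I+R_i)^{-1}-(N-1)I\big],\qquad g_1=\tfrac12(I+R_1)^{-1}\begin{bmatrix}a\\0\end{bmatrix}, \tag{7}$$
with $g_i=0$ for $i\ge2$. If $d$ is odd, we append a decoupled coordinate with Hessian $\sqrt\kappa$ and gradient zero, and ignore it below.

**Lemma 1:** The input (7) is admissible, and $x^\star=(p,\,q/\delta)/(2N\sqrt\kappa)$, where
$$p=a+Xq,\qquad q=Yp. \tag{8}$$
The triple $(H_1,g_1,x^\star)$ and the pair $(X,q)$ determine each other, and so do $H_2$ and $Y$. An estimate of $x^\star$ with error at most $\varepsilon$ gives an estimate $\hat q$ of $q$ with error at most $\varepsilon$.

*Proof:* See Appendix B. ∎

### B. THE DISCLOSED SUBSPACE

Merge all participants other than device 1 into a single party. This party samples all the randomness and sends device 1 its share as the first message. Device 1 is then deterministic. After padding, it sends exactly $C$ bits, and the other party sends an arbitrary message before each bit and after the last one.

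Let $\mu$ be a law on $n\times n$ matrices and $S$ a subspace of $\mathbb R^n$. Call $(\mu,S)$ *regular* if
$$\mu\{Z:\operatorname{dist}(Zu,F)<\delta\}\le e^{-n} \tag{9}$$
for every unit vector $u\perp S$ and every affine subspace $F$ of dimension at most $n/2$.

For the analysis, we add announcements by device 1, which the other party ignores. Start with $S=\{0\}$. Let $\mu$ always denote the conditional law of $X$ given the augmented transcript so far. After each bit of device 1, repeat the following steps while $\dim S<n/100$ and $(\mu,S)$ is not regular.

1. Choose, by a fixed rule, a pair $(u,F)$ that violates (9).
2. Device 1 announces whether $\operatorname{dist}(Xu,F)<\delta$.
3. If so, it also announces $Xu$, and $u$ is added to $S$.

Let $(\mu_t,S_t)$ be the state after the $t$-th bit and its loop, for $0\le t\le C$. Let $\mathcal F_t$ be the augmented transcript up to and including the other party's next message. Finally, put $S_{C+1}=S_C+\operatorname{span}(\hat q)$, where $\hat q$ comes from the output of device 1.

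For each $t\le C$, we have $S_{t+1}=S_t^+(X)$ for a map $S_t^+$ determined by $\mathcal F_t$. All these objects can be computed from $(X,V_1)$.

**Lemma 2:** Almost surely the loops terminate, and every subspace $S_t$ has dimension at most $n/50$. Given $(\mathcal F_t,Y)$, the matrix $X$ has law $\mu_t$. With probability at least $1-1/200$, all states $(\mu_t,S_t)$ with $0\le t\le C$ are regular.

*Proof:* See Appendix C. ∎

### C. A TEST FOR THE OTHER HESSIAN

The test receives $X$, $q$, a real or simulated view $V$, and a matrix $Y$. It sets $p=a+Xq$ and computes the objects above from $(X,V)$. We call its input *valid* if these objects are defined and the following conditions hold.

- The subspaces $S_t$ are nested. They, and $\mu_t$-almost all values of $S_t^+$, have dimension at most $n/50$.
- Each $(\mu_t,S_t)$ is regular, and $\mu_t$ is concentrated on matrices of norm at most $3$ that agree with $X$ on $S_t$.
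- We have $\|X\|\le3$, $\|Y\|\le3s$, and $Yp=q$.

The last condition implies $1/2\le\|p\|\le2$ and $\|q\|\le1$.

Let $P_t$ be the orthogonal projection onto $S_t^\perp$, and put $r_t=\|P_tq\|$. For a replacement $Z$ of $X$, the solution of (8) becomes
$$p(Z)=(I-ZY)^{-1}a,\qquad q(Z)=Yp(Z).$$
Define
$$\begin{aligned}
A_t&=\{Z:\ \langle P_tq,\ q(Z)-q\rangle\le-\theta r_t^2\},\\
B_t&=\{Z:\ \operatorname{dist}(q(Z),S_t^+(Z))<\eta\operatorname{dist}(q(Z),S_t)\}.
\end{aligned} \tag{10}$$
Replacements in $A_t$ move the solution toward $S_t$. For replacements in $B_t$, the next step of the protocol skips a scale.

Put $t_0=0$. Let $t_j$ be the first $t\le C+1$ with $r_t\le\eta r_{t_{j-1}}$, if there is one. The test *accepts* if its input is valid and at least one of the following holds.

- **(T1)** For some $t\le C$, we have $r_t>0$ and $\mu_t(B_t)\ge n^{-5}$.
- **(T2)** The times $t_1,\dots,t_{J+1}$ exist, $r_{t_J}>0$, and $\mu_{t_j}(A_{t_j})\ge n^{-5}$ for $j=1,\dots,J$.

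The next lemma describes how the solution moves under replacement.

**Lemma 3:** Consider a valid input and a time $t\le C$ with $r=r_t>0$. Put $v=p(Z)-p$ and $\alpha=(Z-X)P_tq$. For $\mu_t$-almost every $Z$,
$$q(Z)-q=Yv,\qquad v=\alpha+ZYv,\qquad\|v\|\le7r,\qquad\|Yv\|\le r/2. \tag{11}$$
Moreover, for every linear subspace $F$ of dimension at most $n/2$,
$$\mu_t\{Z:\operatorname{dist}(v,F)<\delta r/2\}\le e^{-n}. \tag{12}$$

*Proof:* See Appendix D. ∎

**Lemma 4:** In a real execution on the input (7), the test accepts $(X,q,V_1,Y)$ with probability at least $0.65$.

*Proof:* See Appendix E. ∎

It remains to show that a simulated view is rarely accepted. Let $\Gamma_{X,q}$ be the law of
$$Y=\frac{qp^T}{\|p\|^2}+s\,\tilde G\Big(I-\frac{pp^T}{\|p\|^2}\Big), \tag{13}$$
where $\tilde G$ is Gaussian. This is the law of $s\tilde G$ conditioned on mapping $p$ to $q$.

**Lemma 5:** Fix any $(X,q,V)$ with $p\neq0$. The set of $Y$ for which the test accepts has $\Gamma_{X,q}$-probability at most $2e^{-5\rho nJ/2}$.

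*Proof:* See Appendix F. ∎

**Lemma 6:** Let $\nu_{X,q}$ be the conditional law of $Y$ given $(X,q)$ under the hard input. If $\|q\|\le3s\|p\|$, then $\nu_{X,q}(E)\le60\,\Gamma_{X,q}(E)^{1/2}$ for every measurable set $E$.

*Proof:* See Appendix G. ∎

These lemmas give the main result.

**Theorem 2:** There is an absolute constant $K$ with the following property. Let $N\ge2$ and $\kappa>1$, let $\beta,d,\varepsilon$ satisfy (4), and put
$$\Lambda=e^{-K\beta}\,d\,\min\{d,\ln(1/\varepsilon)\}.$$
Consider any $\varepsilon$-accurate protocol in which device 1 uploads at most $\beta d^2$ bits. Under the input distribution (7):

1. Some test of the input and the view accepts the real view with probability at least $0.65$. It accepts the output of every simulator with probability at most $e^{-\Lambda}$.
2. We have $I\big(\sum_{j\ne1}H_j;\,V_1\mid H_1,g_1,x^\star\big)\ge\Lambda$.

In particular, $\mathcal L_1\ge\Lambda$, and the protocol is not $1/2$-private. By symmetry, the same holds for any other device whose upload is at most $\beta d^2$ bits.

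*Proof:* See Appendix H. ∎

## V. THE COMMUNICATION–LEAKAGE TRADE-OFF

Let $\mathcal L^*(C)$ be the infimum of $\max_i\mathcal L_i$ over $\varepsilon$-accurate protocols in which each device uploads at most $C$ bits. A trusted server is allowed.

**Corollary 1:** Fix $N\ge2$ and $\kappa>1$. There is a constant $K'=K'(N,\kappa)$ such that the following hold for all sufficiently large $d$ and $1/\varepsilon$.

1. If $K'd\ln(1/\varepsilon)\le C\le d^2$, then $\mathcal L^*(C)=\Theta_{N,\kappa}(d\ln(1/\varepsilon))$. The upper bound needs no server.
2. If $\ln(1/\varepsilon)\le\sqrt d$ and $K'\le\beta\le\min\{\ln d,\ln(1/\varepsilon)\}/K$, then
$$e^{-K\beta}\,d\ln(1/\varepsilon)\le\mathcal L^*(\beta d^2)\le K'2^{-\beta}\,d\ln(1/\varepsilon).$$
3. Fix $c>0$, and let $\varepsilon=d^{-c}$ and $d^{-c}\le\zeta\le1/2$. As $d\to\infty$, the least upload per device of an $\varepsilon$-accurate, $\zeta$-private protocol is $\Theta(d^2\log d)$. The lower bound applies to every device separately.

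*Proof:* See Appendix H. ∎

Consider any variant of DIN or FedNew that solves (P1) on all admissible inputs, with each device uploading $T$ model-sized vectors of $w$-bit entries. In the range of part 1, if $Tw\le d$, it leaks $\Omega_{N,\kappa}(d\ln(1/\varepsilon))$ nats. Noise, masks, secure aggregation, and preprocessing can improve on the unprotected baseline by at most a constant factor.

The result has three limitations. First, it concerns unconditional privacy, and the test is not claimed to be efficient. Computational assumptions can overcome bounds of this type, as they do for private retrieval [17]. Second, it is a worst-case statement over dense Hessians, so structured classes may be cheaper. Third, the constant $K$ is very large, so the bound describes scaling and gives no useful number at practical dimensions.

## VI. CONCLUSION

Keeping Hessians off the network saves bandwidth, but it cannot conceal them unconditionally. Even for well-conditioned problems, a device with subquadratic upload can learn order $d$ nats about the other Hessians for every digit of accuracy. With a trusted server, the leakage falls exponentially in the number of bits uploaded per Hessian entry. At inverse-polynomial accuracy, making it negligible costs the same order of communication as sending the Hessian. The best constant in the exponent, and the sharp dependence on $N$ and $\kappa$, remain open.

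## APPENDICES

We use four standard facts.

- **(F1)** Consider a $k\times n$ matrix, $k\le n$, with independent $\mathcal N(0,1/n)$ entries. Each of the events $\sigma_{\max}>1+\sqrt{k/n}+h$ and $\sigma_{\min}<1-\sqrt{k/n}-h$ has probability at most $e^{-nh^2/2}$ [18].
- **(F2)** If $\psi$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(\psi-\mathbb E\psi)}\le e^{\lambda^2/2}$ for all real $\lambda$ [19].
- **(F3)** A Gaussian vector in $\mathbb R^k$ with covariance $\omega^2I/n$ lies in a given ball of radius $R$ with probability at most $(enR^2/(k\omega^2))^{k/2}$. This follows by multiplying the maximal density by the volume.
- **(F4)** A subset of a ball of radius $R$ in a $k$-dimensional normed space has an internal $h$-net with at most $(1+2R/h)^k$ points.

### A. PROOFS OF PROPOSITION 1 AND THEOREM 1

*Proposition 1.* Put $\lambda=1-1/(2\kappa)$ and $x_0=0$. At step $k$, device $i$ publishes a vector $m_i^k$ within $\lambda^k/2$ of $H_ix_k-g_i$. All devices set $x_{k+1}=x_k-\bar m^k/\kappa$, where $\bar m^k$ is the average. By induction,
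$$\|x_{k+1}-x^\star\|\le(1-1/\kappa)\lambda^k+\lambda^k/(2\kappa)=\lambda^{k+1}.$$
Hence $H_ix_{k+1}-g_i$ lies within $3\kappa\lambda^k$ of $m_i^k$. By (F4), $O(d\log(2\kappa))$ bits specify $m_i^{k+1}$, and likewise $m_i^0$.

After $\lceil2\kappa\ln(1/\varepsilon)\rceil$ steps the error is at most $\varepsilon$. Forwarding all messages along a spanning tree costs a factor that depends only on $N$. The protocol is deterministic, so the leakage is at most $\ln2$ times the number of bits.

*Theorem 1.* Fact (F4) gives (3), because the Hessians lie in a ball of radius $\kappa$ and the unquantized replies lie in a ball of radius $\kappa+1$.

Fix an input and write $|U|_2=(\mathbb E\|U\|^2)^{1/2}$. Suppose $|x_k-x^\star|_2\le2^{-k}$, which holds for $k=0$. Projection onto the unit ball does not increase the distance to $x^\star$, so
$$|y_k-x^\star|_2\le2^{-k}+\omega_k\sqrt d\le2^{-k}/(4\Delta).$$
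Since $\hat H\succeq I$ and $\|\hat H-\bar H\|\le\Delta$,
$$|x_{k+1}-x^\star|_2\le\Delta|y_k-x^\star|_2+2^{-k-2}\le2^{-k-1}.$$
Thus $|y_M-x^\star|_2\le\varepsilon/4$, and Markov's inequality gives the accuracy.

The simulator draws $z_k\sim\mathcal N(x^\star,\omega_k^2I)$ independently and projects these points. By the chain rule and data processing, the relative entropy of the real view with respect to the simulated one is at most
$$\sum_{k=0}^M\frac{\mathbb E\|x_k-x^\star\|^2}{2\omega_k^2}\le32\Delta^2d(M+1)=\ell .$$
The mutual information in (2) is at most the average of this relative entropy. Pinsker's inequality gives the privacy claim. ∎

### B. PROOF OF LEMMA 1

Since $\|R_i\|\le6\delta$, the bracket in (7) is within $7N\delta\le1-\kappa^{-1/2}$ of $I$. Hence $I\preceq H_i\preceq\kappa I$. Also $\|g_1\|\le1$. Averaging gives
$$\bar H/\sqrt\kappa=(I+R_1)^{-1}+(I+R_2)^{-1}-I=(I+R_1)^{-1}(I-R_1R_2)(I+R_2)^{-1}.$$
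Since $R_1R_2=\operatorname{diag}(XY,X^TY^T)$, we obtain
$$2N\sqrt\kappa\,x^\star=(I+R_2)\begin{bmatrix}(I-XY)^{-1}a\\0\end{bmatrix}=\begin{bmatrix}p\\ q/\delta\end{bmatrix}.$$
The maps $X\mapsto H_1$ and $Y\mapsto H_2$ are injective. Finally, $q$ is the second block of $x^\star$ multiplied by $2N\sqrt\kappa\,\delta\le1$. ∎

### C. PROOF OF LEMMA 2

The left side of (9) is lower semicontinuous in $(u,F)$. A violating pair can therefore be chosen measurably, as the first one in a countable dense list.

Initially, $X$ is independent of the other party's data and randomness. Each message is a function of one side's variables and the past, so it preserves conditional independence. Hence $X$ has law $\mu_t$ given $(\mathcal F_t,Y)$, and the other party's messages do not change $\mu$.

Each question in a loop is answered positively with conditional probability $\pi>e^{-n}$. There are at most $\lceil n/100\rceil$ positive answers in total. This proves termination and the dimension bound.

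By (F3), a vector with law $\mathcal N(0,I/n)$ lies within $\delta$ of a given affine subspace of dimension at most $n/2$ with probability at most
$$b:=(2e\delta^2)^{n/4}. \tag{14}$$
By (F1), $\mu_0$ is at most twice the Gaussian law. So the initial state is regular.

Let $\Phi\ge0$ be the relative entropy of the conditional law of $X|_{S^\perp}$ with respect to the Gaussian law of that restriction. Initially $\Phi\le\ln2$. We track its expected change.

- A binary message raises $\mathbb E\Phi$ by its mutual information with $X|_{S^\perp}$. This is at most $\ln2$ for a protocol bit, and at most $\pi(1+\ln(1/\pi))\le\pi(n+1)$ for an answer.
- After a positive answer, the law of $Xu$ is carried by a set of Gaussian measure at most $b$. Its relative entropy is therefore at least $\ln(1/b)$. By the chain rule, announcing $Xu$ and adding $u$ to $S$ lowers $\mathbb E\Phi$ by at least this amount.

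One question thus changes $\mathbb E\Phi$ by at most
$$\pi\big(n+1-\ln(1/b)\big)\le-\pi\,\frac n4\ln\frac1\delta .$$
Summing over all steps and using $\Phi\ge0$ gives
$$\frac n4\ln\frac1\delta\cdot\mathbb E\dim S_C\le(C+1)\ln2 .$$
Since $C+1\le5\beta n^2$, Markov's inequality yields
$$\Pr(\dim S_C\ge n/100)\le\frac{1400\,\beta}{\ln(1/\delta)}=\frac{50400}{K}\le\frac1{200}.$$
Outside this event, every loop ends in a regular state. ∎

### D. PROOF OF LEMMA 3

Subtract (8) from the corresponding equations for $Z$. This gives $q(Z)-q=Yv$ and $v=(Z-X)q+ZYv$. Since $Z$ agrees with $X$ on $S_t$, we have $(Z-X)q=\alpha$ and $\|\alpha\|\le6r$.

As $\|ZY\|\le9s$, it follows that
$$\|v\|\le7r,\qquad\|Yv\|\le21sr\le r/2,\qquad\|v-\alpha\|\le63sr\le\delta r/2 .$$
Apply (9) to $u=P_tq/r$ and the affine subspace $Xu+F$. It shows that $\operatorname{dist}(\alpha,F)\ge\delta r$ outside a set of mass $e^{-n}$, which proves (12). ∎

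### E. PROOF OF LEMMA 4

Fix $t\le C$ and condition on $(\mathcal F_t,Y)$. The function $D(Z)=\operatorname{dist}(q(Z),S_t)$ and the set $B_t$ are then fixed, and $X$ has law $\mu_t$. Hence each of the following two events has probability at most $n^{-4}$:
$$\mu_t\{Z:D(Z)\le D(X)\}<n^{-4}; \tag{15}$$
$$X\in B_t\ \text{ and }\ \mu_t(B_t)<n^{-4}. \tag{16}$$
By (6), with probability at least $1-2/n$ neither occurs for any $t$.

Apply (F1) to $G$, to its first $\lceil0.6n\rceil$ rows, and to $(Ga)^T$. With probability $1-e^{-\Omega(n)}$,
$$\|G\|\le3,\qquad\sigma_{\lceil0.6n\rceil}(G)\ge1/10,\qquad\|Ga\|\ge1/2, \tag{17}$$
where singular values are in decreasing order.

Together with Lemmas 1 and 2, this gives an event of probability at least $2/3-1/100>0.65$ on which:

- the input of the test is valid and (17) holds;
- neither (15) nor (16) occurs for any $t$;
- $r_{C+1}\le\|\hat q-q\|\le\varepsilon$.

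We show that the test accepts on this event.

*Case 1: $r_{t+1}<\eta r_t$ for some $t\le C$.* Then $r_t>0$ and $X\in B_t$. Since (16) fails, (T1) holds.

*Case 2: $r_{t+1}\ge\eta r_t$ for all $t\le C$.* We have $\|p-a\|\le18s$, so
$$r_0=\|Yp\|\ge s/2-54s^2\ge\eta .$$
Whenever $t_j$ exists, its minimality gives $r_{t_j}\ge\eta^2r_{t_{j-1}}$. Hence $r_{t_j}\ge\eta^{2j+1}$. Since $r_{C+1}\le\eta^{2J+2}$, the times $t_1,\dots,t_{J+1}$ all exist, and $r_{t_J}>0$.

Fix $t=t_j$ with $1\le j\le J$, and write $r=r_t$. The matrix $P_tY$ differs from $Y$ by a matrix of rank at most $n/50$. By (17), its top $\lceil n/2\rceil$ singular values are at least $s/10$.

Let $F$ be the orthogonal complement of the corresponding right singular vectors. By (12), outside a set of $\mu_t$-mass $e^{-n}$,
$$\|P_tYv\|\ge\frac s{10}\cdot\frac{\delta r}2 .$$
Since (15) fails, a set of mass at least $n^{-4}$ satisfies $\|P_tq+P_tYv\|\le\|P_tq\|$. When both inequalities hold, expanding the square gives
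$$\langle P_tq,Yv\rangle\le-\tfrac12\|P_tYv\|^2\le-\frac{\delta^6r^2}{800}\le-\theta r^2 .$$
Thus $\mu_t(A_t)\ge n^{-4}-e^{-n}\ge n^{-5}$, and (T2) holds. ∎

### F. PROOF OF LEMMA 5

Fix $(X,q,V)$ and write $\Gamma=\Gamma_{X,q}$. This fixes all the objects $\mu_t$, $S_t$, $S_t^+$, $r_t$, and $t_j$. We may assume that the input is valid for some $Y$, since otherwise the test always rejects. It is then valid for every $Y$ with $\|Y\|\le3s$ and $Yp=q$.

#### 1) ACCEPTANCE THROUGH (T1)

Fix $t\le C$ with $r=r_t>0$. For each $Z$, choose an $\eta r$-net $\mathcal M(Z)$ of the points of $S_t^+(Z)$ that lie within distance $r$ of $q$. By (F4), we may take $|\mathcal M(Z)|\le(3/\eta)^{n/50}$. The net does not depend on $Y$.

Suppose $Z\in B_t$. By (11), $\operatorname{dist}(q(Z),S_t)\le2r$. So the projection of $q(Z)$ onto $S_t^+(Z)$ is within $2\eta r$ of $q(Z)$, and hence within $r$ of $q$. Some $y\in\mathcal M(Z)$ therefore satisfies $\|y-q(Z)\|\le3\eta r$. Put $\tilde v=a+Zy-p$. Then
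$$\|\tilde v-v\|\le9\eta r,\qquad\|Y\tilde v-(y-q)\|\le4\eta r. \tag{18}$$

Draw $Z_1,\dots,Z_J$ independently from $\mu_t$. Let $\mathcal E$ be the event that there exist $y_i\in\mathcal M(Z_i)$ such that the vectors $\tilde v_i=a+Z_iy_i-p$ satisfy, for all $i$,
$$\operatorname{dist}\big(\tilde v_i,\operatorname{span}(p,\tilde v_1,\dots,\tilde v_{i-1})\big)\ge\frac{\delta r}4,\qquad\|Y\tilde v_i-(y_i-q)\|\le4\eta r. \tag{19}$$
We estimate the probability of $\mathcal E$ in two ways.

First fix a valid $Y$ with $\mu_t(B_t)\ge n^{-5}$, and draw the $Z_i$ in order. By (12) and (18), each draw extends (19) with conditional probability at least $n^{-5}-e^{-n}\ge n^{-6}$. So $\mathcal E$ has probability at least $n^{-6J}$.

Next fix the $Z_i$ and a choice of the $y_i$ that satisfies the first condition of (19). Under $\Gamma$, condition on $Y\tilde v_1,\dots,Y\tilde v_{i-1}$. Then $Y\tilde v_i$ is Gaussian with covariance $\omega^2I/n$, where $\omega\ge s\delta r/4$. By (F3), the second condition of (19) has conditional probability at most
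$$\big(16\sqrt e\,\eta/(s\delta)\big)^n\le(27\delta^6)^n .$$
A union bound over the nets gives
$$\Gamma(\mathcal E)\le\big[(3/\eta)^{1/50}\cdot27\delta^6\big]^{nJ}\le e^{-2nJ}.$$

By Fubini's theorem and a union bound over $t$, acceptance through (T1) has probability at most
$$n^3\,n^{6J}e^{-2nJ}\le e^{-nJ}. \tag{20}$$

#### 2) ACCEPTANCE THROUGH (T2)

Assume that $t_1,\dots,t_{J+1}$ exist and $r_{t_J}>0$. Write $z_j=P_{t_j}q$ and $\ell_j=\|z_j\|$. Then $\ell_1\le\eta$ and $\ell_{j+1}\le\eta\ell_j$.

The vectors
$$f_j=z_j-z_{j+1}\in S_{t_{j+1}}\cap S_{t_j}^\perp,\qquad j=1,\dots,J,$$
are nonzero and mutually orthogonal. Put $u_j=f_j/\|f_j\|$ and $U=[u_1,\dots,u_J]$. Note that $\langle u_j,q\rangle=\|f_j\|\le\ell_j\le\eta$.

Under $\Gamma$, formula (13) gives
$$Y^Tu_j=\frac{\langle u_j,q\rangle}{\|p\|^2}\,p+w_j. \tag{21}$$
The first term has norm at most $2\eta$. The vectors $w_j$ are centered Gaussian with covariance at most $s^2I/n$. They are independent of each other and of $Y_0=(I-UU^T)Y$.

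Fix matrices $Z_j$ of norm at most $3$ that agree with $X$ on $S_{t_j}$. Let $v_j$ and $\alpha_j$ be as in Lemma 3. Suppose that $Y$ is valid and $Z_j\in A_{t_j}$. By (11),
$$\langle f_j,Yv_j\rangle\le-\theta\ell_j^2+\eta\ell_j^2/2\le-\theta\ell_j^2/2 .$$
Using $\|f_j\|\le\ell_j$, $\|v_j\|\le7\ell_j$, and (21), we obtain
$$\frac{|\langle w_j,v_j\rangle|}{\|v_j\|}\ge\frac\theta{14}-2\eta\ge\frac\theta{28}. \tag{22}$$

The vector $v_j$ depends on $w_1,\dots,w_J$, but it lies in a small subspace that does not. Indeed, (11) can be written as
$$(I-Z_jY_0)v_j=\alpha_j+Z_jU(U^TYv_j).$$
Validity implies $\|Y_0\|\le3s$, so $I-Z_jY_0$ is invertible. Hence
$$v_j\in W_j:=(I-Z_jY_0)^{-1}\operatorname{span}(\alpha_j,Z_ju_1,\dots,Z_ju_J).$$
This subspace has dimension at most $J+1$ and depends on $Y$ only through $Y_0$. By (22), the projection $\Pi_jw_j$ of $w_j$ onto $W_j$ has norm at least $\theta/28$.

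Condition on any $Y_0$ with $\|Y_0\|\le3s$. The projections $\Pi_jw_j$ are then independent, and
$$\mathbb E\exp\Big(\frac{n\|\Pi_jw_j\|^2}{4s^2}\Big)\le2^{(J+1)/2}\le e^{\rho n}.$$
By Markov's inequality, each has norm at least $\theta/28$ with probability at most
$$\exp\big(\rho n-\delta^{10}n/3136\big)\le e^{-3\rho n}.$$
So, for fixed $Z_1,\dots,Z_J$, the probability that $Y$ is valid and $Z_j\in A_{t_j}$ for all $j$ is at most $e^{-3\rho nJ}$.

Averaging over independent $Z_j\sim\mu_{t_j}$ gives
$$\mathbb E_\Gamma\Big[\mathbf 1_{\text{valid}}\prod_{j=1}^J\mu_{t_j}(A_{t_j})\Big]\le e^{-3\rho nJ}.$$
Acceptance through (T2) therefore has probability at most $n^{5J}e^{-3\rho nJ}$. This is at most $e^{-5\rho nJ/2}$, because $\rho n\ge\sqrt n$. Adding (20) proves the lemma. ∎

### G. PROOF OF LEMMA 6

Fix $X$, and let $\mathcal Y=\{Y:\|Y\|\le6s\}$. Write $Y=Y_1+ya^T$, where $y=Ya$. On $\mathcal Y$ we have $\langle a,p\rangle\ge1/2$.

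For fixed $Y_1$, the map $y\mapsto q$ is injective, with inverse
$$y=\frac{q-Y_1p}{\langle a,p\rangle},\qquad p=a+Xq .$$
Differentiating $q=Yp$ gives $\langle a,p\rangle\,dy=(I-YX)\,dq$. The joint density of $(Y_1,q)$ is therefore proportional to
$$\mathbf 1_{\mathcal Y}(Y)\,\exp\Big(-\frac{n\|Y\|_F^2}{2s^2}\Big)\,\frac{\det(I-YX)}{\langle a,p\rangle^{n}} .$$
For fixed $q$, the map $Y_1\mapsto Y$ is an affine parametrization of $\{Y:Yp=q\}$. Consequently, with $\Gamma=\Gamma_{X,q}$,
$$d\nu_{X,q}=\frac{\mathbf 1_{\mathcal Y}\,e^\psi\,d\Gamma}{\mathbb E_\Gamma[\mathbf 1_{\mathcal Y}\,e^\psi]},\qquad\psi(Y)=\ln\det(I-YX). \tag{23}$$

On the convex set $\mathcal Y$, the gradient of $\psi$ has Frobenius norm at most $4\sqrt n$. Extend $\psi$ to all matrices with the same Lipschitz constant. As a function of the standard Gaussian matrix $\sqrt n\,\tilde G$ in (13), it is Lipschitz with constant $4s\le1$. Put $m=\mathbb E_\Gamma\psi$. By (F2),
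$$\mathbb E_\Gamma e^{2\psi}\le e^{2m+2},\qquad\Gamma(\psi\le m-2)\le e^{-2}.$$

If $\|q\|\le3s\|p\|$, then (13) and (F1) give $\Gamma(\mathcal Y)\ge1/2$. The denominator in (23) is thus at least $(1/2-e^{-2})e^{m-2}$. By the Cauchy–Schwarz inequality,
$$\nu_{X,q}(E)\le\frac{e^3}{1/2-e^{-2}}\,\Gamma(E)^{1/2}\le60\,\Gamma(E)^{1/2}.\qquad∎$$

### H. PROOFS OF THEOREM 2 AND COROLLARY 1

*Theorem 2.* Lemma 4 gives the acceptance probability of the real view.

A simulated view $V$ is independent of $Y$ given $(X,q)$. So $Y$ has law $\nu_{X,q}$ given $(X,q,V)$. If $\|q\|>3s\|p\|$, the test rejects. Otherwise, Lemmas 5 and 6 bound its acceptance probability by
$$60\sqrt2\,e^{-5\rho nJ/4}\le e^{-\rho nJ}. \tag{24}$$
We have $\lfloor h\rfloor-1\ge h/3$ for $h\ge2$. So (5) gives
$$J\ge\min\Big\{\frac{\rho n}2,\ \frac{\ln(1/\varepsilon)}{54\ln(1/\delta)}\Big\}.$$
Since $n\ge d/3$,
$$\rho nJ\ge\delta^{25}d\min\{d,\ln(1/\varepsilon)\}=\delta^{-11}\Lambda .$$
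This proves part 1. By (4), $\Lambda\ge K$. The two acceptance probabilities therefore differ by more than $1/2$, which rules out $1/2$-privacy.

For part 2, use the simulator that samples from the true conditional law of $V_1$ given $(X,q)$. The relative entropy of the real joint law with respect to the simulated one equals $I(Y;V_1\mid X,q)$. Data processing through the test and (24) give
$$I(Y;V_1\mid X,q)\ge0.65\,\rho nJ-\ln2\ge\Lambda .$$
The matrices $H_3,\dots,H_N$ are constant. By Lemma 1, this is the mutual information in part 2.

*Corollary 1.* Part 1 follows from Proposition 1 and Theorem 2 with $\beta=\beta_0$. Its hypothesis implies $\ln(1/\varepsilon)\le d$ when $K'\ge1$.

In part 2, the lower bound is Theorem 2. For the upper bound, take $\Delta=2^{-\beta/2}$ in Theorem 1. The upload (3) is at most $\beta d^2/2+O_\kappa(d^2)$, which is at most $\beta d^2$ when $K'$ is large. Since $\beta\le\ln(1/\varepsilon)$, the leakage is $O(2^{-\beta}d\ln(1/\varepsilon))$.

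In part 3, apply Theorem 2 to each device with $\beta=\min\{1,c\}(\ln d)/K$. This satisfies (4) for large $d$, so every device must upload more than $\beta d^2$ bits. Conversely, take $\Delta=d^{-c-1}$ in Theorem 1. The upload is $O(d^2\log d)$, and $\ell=O(d^{-2c-1}\log d)\le\zeta^2$ for large $d$. ∎
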